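\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\POA}{\mathit{POA}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\dd}{\mathrm{d}}

\title{The Price of Anarchy in Contagion Games with Revisable Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the non-atomic contagion game of Zhang and Kapoor, in which players select preventive policies against an SIR contagion and are paid for as long as they escape infection. In that game a policy is selected once, and the price of anarchy grows exponentially with the reproduction number $R_0$. We ask how much of this loss is caused by the commitment. We allow susceptible players to change policy at any time, while infected players stay in the policy group in which they were infected. Utility is the expected discounted payment. For a player who never switches, it tends to the linear utility of the original game as the discount rate vanishes.

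For one population with uniform interaction, and in the limit of vanishing discount rate, we show that the worst-case price of anarchy is exactly $\sqrt{R_0}$ when $R_0\ge4$. It lies between $\sqrt{R_0}$ and $\frac98\sqrt{R_0}$ for every $R_0>1$. With commitment it is of order $e^{R_0}/R_0$. The proof also gives an explicit formula for the limiting equilibrium welfare of a generic policy set.

For networks we assume that isolation is one of the policies. The price of anarchy is then at most $1+\Lambda$ for arbitrary interactions and every discount rate, where $\Lambda$ bounds the total transmission into a node. For uniform networks with $\Lambda>1$, the worst case in the limit of vanishing discount rate is exactly $\Lambda$, whereas the bound of Zhang and Kapoor for committed players is $e^{\Lambda}$.
\end{abstract}

\section{Introduction}
In this paper we examine the cost of leaving precautions against a contagion to individuals who are free to change their minds. Our starting point is the contagion game of Zhang and Kapoor \cite{ZK}. A population is offered policies, such as working as usual, masking or staying at home, each with its own daily payment and level of exposure. Every player joins one policy group, an SIR process \cite{KM} runs over the groups, and a player collects the payment only while uninfected. When the interaction between groups is uniform, \cite{ZK} bounds the price of anarchy by $1.145\,e^{R_0}/R_0$. The bound given there for networks is exponential as well.

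Two policies already show where the exponential comes from. Let working pay $1$ and let isolation pay $0$. A player who must choose once will work, since permanent isolation is worthless. The contagion then overshoots the herd immunity threshold, and at most a fraction $e^{1-R_0}$ of the population escapes. A planner who lets slightly fewer than $1/R_0$ of the players work obtains about $1/R_0$. But a player who could isolate during the outbreak and work afterwards would do far better than the rest. This raises the question that we answer: {\em how much of the exponential price of anarchy remains when players may revise their policies?}

The option of waiting does not settle the matter. If everybody waits, no immunity builds up, and the contagion returns when they come out. We show that, with uniform interaction, patient players turn the outbreak into a slow one that ends exactly at herd immunity, unless even the safest policy cannot prevent an overshoot. In the example above this outcome is optimal. With more policies a second source of inefficiency appears. A policy with exposure $\kappa$ carries a private risk proportional to $\kappa$, but contributes to the reproduction number in proportion to $\kappa^2$. Selfish players may therefore alternate between extreme policies where a planner would keep everyone on a moderate one. We prove that for $R_0\ge4$ the worst-case loss from all causes together is a factor of exactly $\sqrt{R_0}$.

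Games in which social distancing varies over time have a large literature, including \cite{Reluga,McAdams,FJS,OR}. The shape of our equilibria is familiar from it. Toxvaerd \cite{Toxvaerd} finds that distancing begins at a critical prevalence and stops once herd immunity sets in, and Gans \cite{Gans} takes an effective reproduction number of one as the basis of a behavioral model. Schnyder, Molina, Yamamoto and Turner \cite{SMYT} solve a game with quadratic distancing cost and constant infection cost, and show that its overshoot vanishes as the infection cost grows. In our game the cost of infection is the loss of future payments, so it is itself determined by the equilibrium, and the policy set is an arbitrary finite one.

The inefficiency of dynamic epidemic games has been evaluated numerically, for particular costs and parameters, by Elie, Hubert and Turinici \cite{EHT} and by Cho \cite{Cho}. The price of anarchy has also been studied in linear-quadratic mean field games \cite{CGT}, and its dependence on time preferences has been studied in another class of mean field games \cite{LDC}. We are not aware of an earlier tight bound in terms of $R_0$, over all policy sets, for a dynamic SIR game. Our bound on the social optimum adapts the linear program that \cite{ZK} uses for a static planner.

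\section{Models and Results: Revisable Policies}
We follow the notation of \cite{ZK} and measure time in units of the infectious period, so that the removal rate is $\gamma=1$.

\subsection{Models}
There are $m$ nodes, each with a population of unit size, and $n\ge2$ policies. Let $\Delta_n$ be the probability simplex. A {\em plan} is a measurable map from $[0,\infty)$ to $\Delta_n$. A {\em profile} $\phi$ assigns a plan $\phi^v$ to each node $v$, where $\phi_i^v(t)$ is the fraction of the susceptible population $S^v(t)$ that follows policy $i$ at time $t$. Write $S_i^v=\phi_i^vS^v$. Given transmission parameters $\beta_{i,j}^{v,u}\ge0$, the contagion evolves by
\begin{equation}\label{eq:sir}
\lambda_i^v=\sum_{u,j}\beta_{i,j}^{v,u}I_j^u,\qquad
\dot S^v=-\sum_i\lambda_i^vS_i^v,\qquad
\dot I_i^v=\lambda_i^vS_i^v-I_i^v .
\end{equation}
These are the equations of \cite{ZK}, except that susceptible players may move between the groups of their node. An infectious player, who has no further payments at stake, does not move. We set $S^v(0)=1-\epsilon$ with $0<\epsilon<1$. Since there are no longer fixed group sizes over which to spread the initial infections, we place them in group $1$: $I_1^v(0)=\epsilon$ and $I_i^v(0)=0$ for $i>1$. Adding the equations at a node shows that $\int_0^\infty\sum_jI_j^u\,\dd t\le1$.

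We use three models, with the labels they have in \cite{ZK}.
\begin{itemize}
\item {\bf A2. Uniform Interaction:} There is one node and $\beta_{i,j}=\kappa_i\kappa_jR_0$, with $1=\kappa_1>\dots>\kappa_n\ge0$ and $R_0>1$.
\item {\bf B1. Arbitrary Network:} The parameters $\beta_{i,j}^{v,u}$ are arbitrary. This includes a single node with a general interaction matrix. We define
\[
\Lambda=\max_{v,i}\sum_u\max_j\beta_{i,j}^{v,u},
\]
so that $\int_0^\infty\lambda_i^v\,\dd t\le\Lambda$ under every profile.
\item {\bf B3. Uniform Network:} Here $\beta_{i,j}^{v,u}=\alpha_v\alpha_u\kappa_i\kappa_jR_0$, with $0<\alpha_v\le1$, $R_0\ge1$ and the $\kappa_i$ as in A2. Thus $\Lambda=\alpha_{max}R_0\sum_u\alpha_u$, which is the exponent in the network bound of \cite{ZK}.
\end{itemize}
We say that {\em isolation is available} if $\beta_{n,j}^{v,u}=0$ for all $v,u,j$. In the uniform models this means $\kappa_n=0$.

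\medskip\noindent
{\bf Strategies and Utilities:}\\
Policy $i$ pays a susceptible player of node $v$ at rate $p_i^v\ge0$, where $p_1^v=\max_ip_i^v>0$. In Model A2 we assume $p_1>\dots>p_n$, as in \cite{ZK}. Let $r>0$ be the discount rate. A player of node $v$ who uses the plan $\psi$ against the profile $\phi$ has utility
\[
U^v(\psi;\phi)=\int_0^\infty re^{-rt}\Big(\sum_ip_i^v\psi_i(t)\Big)\exp\Big(-\int_0^t\sum_i\psi_i\lambda_i^v\Big)\dd t .
\]
For a player who stays with policy $i$, this tends as $r\to0$ to $p_i^v$ times the probability of never being infected. That is the linear utility of \cite{ZK}, so the limit $r\to0$ is the one in which the two games should be compared. We do not consider nonlinear utilities.

A profile $\phi$ is a {\em Nash equilibrium} if $\phi^v$ maximizes $U^v(\,\cdot\,;\phi)$ for every $v$.

\medskip\noindent
{\bf Price of Anarchy:}\\
The social welfare of a profile is
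\[
\SW(\phi)=\int_0^\infty re^{-rt}\sum_{v,i}p_i^vS_i^v\,\dd t=(1-\epsilon)\sum_vU^v(\phi^v;\phi),
\]
and $\OPT_r$ is its supremum over all profiles. Thus the planner may revise policies too. An instance $G$ specifies everything except $r$. We define
\[
\POA_r(G)=\frac{\OPT_r}{\inf\{\SW(\phi):\phi\text{ is a Nash equilibrium}\}},\qquad
\POA(G)=\limsup_{r\to0}\POA_r(G).
\]
The instance, including $\epsilon$, is held fixed in this limit.

\subsection*{Results and Techniques:}
\begin{itemize}
\item A Nash equilibrium exists in every model and for every $r>0$ ({\bf Theorem~\ref{thm:exist}}).
\item In {\bf Model A2} we describe the limits of equilibrium welfare as $r\to0$ by a scalar linear differential equation along the concave envelope of the policy set ({\bf Theorem~\ref{thm:limit}}).
\item Our main result is that in {\bf Model A2} the supremum of $\POA(G)$ is $\sqrt{R_0}$ for $R_0\ge4$ ({\bf Theorem~\ref{thm:main}}). Isolation need not be available. For $1<R_0<4$ we place the supremum between $\sqrt{R_0}$ and $3-2/\sqrt{R_0}$, but do not determine it exactly. The proof compares the differential equation with explicit supersolutions.
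\item If the linear pieces of the envelope have non-negative intercepts, and the exposures at the two ends of each piece differ by a factor of at most $\Gamma$, then $\POA(G)\le\sqrt\Gamma+1/\sqrt\Gamma$ in {\bf Model A2}, whatever $R_0$ is ({\bf Theorem~\ref{thm:graded}}).
\item When isolation is available, $\POA_r(G)\le1+\Lambda$ in {\bf Model B1} for every $r$ ({\bf Theorem~\ref{thm:B1}}), and the supremum of $\POA(G)$ in {\bf Model B3} is exactly $\Lambda$ for $\Lambda>1$ ({\bf Theorem~\ref{thm:B3}}). The upper bounds use a deviation with a single change of policy, made at a random time.
\end{itemize}
The proof of Lemma~\ref{lm:small} is in the appendix.

\section{Best Responses and Existence of Nash Equilibrium}
We first characterize best responses. Fix a profile $\phi$ and a node, and omit the node from the notation. The functions $\lambda_i$ are bounded and continuous.

\begin{lemma}\label{lm:br}
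There is a $C^1$ function $V:[0,\infty)\to[0,p_1]$ with
\begin{equation}\label{eq:hjb}
\dot V=rV-\max_i\,(rp_i-\lambda_iV),
\end{equation}
and $V(t)$ is the largest utility that a player who is susceptible at time $t$ can obtain from then on. A plan is a best response if and only if, for almost every $t$, it is supported on the maximizers in \eqref{eq:hjb}.
\end{lemma}
\begin{proof}
The right side of \eqref{eq:hjb} is Lipschitz in $V$, negative at $V=0$ and non-negative at $V=p_1$. So the solution on $[0,T]$ that vanishes at $T$ stays in $[0,p_1]$ and increases with $T$. Its limit $V$ solves \eqref{eq:hjb}. For a plan $\psi$ let $E(t)=\exp(-rt-\int_0^t\sum_i\psi_i\lambda_i)$. Integrating the derivative of $EV$ gives
\[
V(0)-U(\psi;\phi)=\int_0^\infty E\,\Big[\max_i(rp_i-\lambda_iV)-\sum_i\psi_i(rp_i-\lambda_iV)\Big]\dd t .
\]
The bracket is non-negative, and it vanishes exactly when $\psi(t)$ is supported on the maximizers. Choosing the maximizer of least index gives such a plan. The same argument applies from any starting time.
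\end{proof}

In particular, an equilibrium has $\SW=(1-\epsilon)\sum_vV^v(0)$. The lemma also shows that our definition covers populations whose members use different best responses, since the resulting fractions $\phi_i^v(t)$ are again supported on the maximizers.

\begin{theorem}\label{thm:exist}
Every instance has a Nash equilibrium for every $r>0$.
\end{theorem}
\begin{proof}
We use the Fan--Glicksberg theorem \cite{Fan,Glicksberg}: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

The set of profiles is convex, and it is compact and metrizable in the weak$^*$ topology of $L^\infty$. The solutions of \eqref{eq:sir} are uniformly bounded and uniformly Lipschitz, and the equations are affine in $\phi$. By the Arzel\`a--Ascoli theorem and uniqueness of solutions, weak$^*$ convergence of profiles therefore implies locally uniform convergence of the $\lambda_i^v$. If plans $\psi$ also converge weak$^*$, the survival probabilities in $U^v$ converge locally uniformly. Hence $U^v$ is jointly continuous, and the best response correspondence has a closed graph. Its values are nonempty and convex by Lemma~\ref{lm:br}.
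\end{proof}

\section{Revisable Policies with Uniform Interaction}
In this section we consider {\bf Model A2}.

\medskip\noindent
{\bf Preliminaries:}
Let $\lambda=R_0\sum_j\kappa_jI_j$, so that $\lambda_i=\kappa_i\lambda$. With $K_1=\sum_i\phi_i\kappa_i$ and $K_2=\sum_i\phi_i\kappa_i^2$, equations \eqref{eq:sir} give
\begin{equation}\label{eq:A2}
\dot S=-K_1S\lambda,\qquad \dot\lambda=(R_0K_2S-1)\lambda,\qquad \lambda(0)=\epsilon R_0 .
\end{equation}
The function $\lambda$ is positive, Lipschitz and integrable, so it tends to $0$. As is classical for SIR models \cite{KM}, we use $x=\int_0^t\lambda$ as the independent variable. It ranges over an interval $[0,X)$ with $X\le R_0$, and
\begin{equation}\label{eq:x}
\frac{\dd S}{\dd x}=-K_1S,\qquad \frac{\dd\lambda}{\dd x}=R_0K_2S-1 .
\end{equation}

If everyone follows the safest policy $n$, then $\lambda$ equals
\[
g(x)=\epsilon R_0-x+R_0\kappa_n(1-\epsilon)(1-e^{-\kappa_nx}).
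\]
This concave function has a unique positive zero $x_0$, and $g'(x_0)<0$. Define
\[
S_*=(1-\epsilon)e^{-\kappa_nx_0},\qquad s_*=(R_0S_*)^{-1/2}.
\]
Thus $S_*$ is the final size under the safest policy. Since $g'(x_0)=R_0\kappa_n^2S_*-1$, we have $s_*>\kappa_n$.

Let $P:[\kappa_n,1]\to[0,\infty)$ be the least concave function with $P(\kappa_i)\ge p_i$ for all $i$. It is piecewise linear and strictly increasing, and $P(1)=p_1$. A {\em segment} is a maximal interval $[a,b]$ on which $P$ is affine. On a segment we write
\[
P(\kappa)=q(\kappa+h),\qquad q>0,\quad h\ge-a .
\]
A segment is {\em simple} if only two of the points $(\kappa_i,p_i)$ lie on the graph of $P$ over it. For generic payments all segments are simple. Let $q_{min}$ be the smallest slope of $P$.

Put $Q=\lambda V/r$ and $H(Q)=\max_i(p_i-\kappa_iQ)$. By Lemma~\ref{lm:br}, an equilibrium uses only policies that attain $H(Q)$, so $Q$ acts as the price of exposure. For each segment, the maximizers satisfy
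\begin{equation}\label{eq:demand}
\kappa_i\le a\ \text{ if }Q>q,\qquad \kappa_i\ge b\ \text{ if }Q<q,\qquad
a\le\kappa_i\le b\text{ and }p_i=P(\kappa_i)\ \text{ if }Q=q .
\end{equation}
From \eqref{eq:hjb} and \eqref{eq:x} we obtain
\begin{equation}\label{eq:VQ}
\frac{\dd\ln V}{\dd x}=\frac{V-H(Q)}{Q},\qquad
r\frac{\dd Q}{\dd x}=V(R_0K_2S-1)+r\big(V-H(Q)\big).
\end{equation}
A player can always stay with policy $1$, and $p_1-Q\le H(Q)\le p_1$. Therefore
\begin{equation}\label{eq:bounds}
p_1e^{-(X-x)}\le V\le p_1,\qquad -p_1\le V-H(Q)\le Q,\qquad r|V-H(Q)|\le p_1(r+\lambda).
\end{equation}

\subsection{Computing the Equilibrium Welfare of Patient Players}
Take any sequence of equilibria with $r\to0$, and mark their quantities with a subscript $r$. Regard them as functions of $x$. Extend $S_r,\lambda_r,V_r$ to $[0,R_0]$ by their limits at $X_r$, and extend $\phi_r$ arbitrarily. By \eqref{eq:x}, the functions $S_r$ and $\lambda_r$ are uniformly Lipschitz. After passing to a subsequence,
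\[
X_r\to X,\qquad S_r\to S\ \text{ and }\ \lambda_r\to\lambda\ \text{ uniformly},\qquad \phi_r\to\phi\ \text{ weak}^* .
\]
The limits satisfy \eqref{eq:x} almost everywhere on $[0,X]$, with $\lambda(0)=\epsilon R_0$ and $\lambda(X)=0$. Let $s=(R_0S)^{-1/2}$, a non-decreasing function of $x$. We first show that the limit consists of a phase of maximal caution, followed by a phase in which the effective reproduction number $R_0K_2S$ is one.

\begin{lemma}\label{lm:phases}
We have $\lambda=g>0$ on $[0,x_0)$, $S(x_0)=S_*$, and $\lambda=0$ on $[x_0,X]$. If $s_*\ge1$ then $X=x_0$. If $s_*<1$ then $s$ is a bi-Lipschitz map from $[x_0,X]$ onto $[s_*,1]$, and $K_2=s^2$ almost everywhere on $[x_0,X]$.
\end{lemma}
\begin{proof}
Since $V_r\ge p_1e^{-R_0}$, we have $Q_r\to\infty$ locally uniformly on the set $\{\lambda>0\}$. So $\phi$ uses only policy $n$ on that set. Hence $\lambda=g$ up to the first zero of $\lambda$, which must be $x_0$, and $S(x_0)=S_*$. On any later component of $\{\lambda>0\}$ we would have $\dd\lambda/\dd x\le R_0\kappa_n^2S_*-1<0$. This is impossible, because $\lambda$ vanishes at the left end of the component. Thus $\lambda=0$ on $[x_0,X]$, and \eqref{eq:x} gives $K_2=s^2$ there.

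It follows that on $(x_0,X)$ we have $s\le1$ and
\[
\frac{s_*^3}{2}\le\frac{\dd s}{\dd x}=\frac{K_1s}{2}\le\frac12,
\]
where we used $K_1\ge K_2$. In particular $X=x_0$ if $s_*\ge1$.

It remains to show that $s(X)\ge1$. For fixed $r$, the price $Q_r$ tends to $0$ as $x\to X_r$. So only policy $1$ is used near $X_r$, and $\dd\lambda_r/\dd x=R_0S_r-1$ there. Since $\lambda_r$ is positive and tends to $0$, we get $R_0S_r(X_r)\le1$. Now let $r\to0$.
\end{proof}

In the second phase the price is held at a slope of $P$.

\begin{lemma}\label{lm:pin}
Let $J\subset(x_0,X)$ be a compact interval such that $s(J)$ lies in the interior of a segment $[a,b]$ of slope $q$. Then $Q_r=q$ on $J$ for all small $r$ in the sequence.
\end{lemma}
\begin{proof}
Extend $J$ slightly to the left, to an interval $J'$ with the same properties. On $J'$ we have $R_0a^2S<1<R_0b^2S$, and $\lambda_r\to0$ uniformly. By \eqref{eq:demand}, \eqref{eq:VQ} and \eqref{eq:bounds}, there is a $\delta>0$ such that, for small $r$ and almost everywhere on $J'$,
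\[
r\frac{\dd Q_r}{\dd x}\le-\delta\ \text{ where }Q_r>q,\qquad
r\frac{\dd Q_r}{\dd x}\ge\delta\ \text{ where }Q_r<q .
\]
So the Lipschitz function $r|Q_r-q|$ decreases at rate at least $\delta$ wherever it is positive. At the left end of $J'$ it is at most $p_1\lambda_r+rq=o(1)$. It therefore reaches $0$ before $J$ begins, and remains $0$ on $J$.
\end{proof}

\begin{theorem}\label{thm:limit}
Fix an instance of Model A2. Every sequence of Nash equilibria with $r\to0$ has a subsequence along which the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $s_*\ge1$, then $\SW\to p_1S_*$.
\item If $s_*<1$, then the final size tends to $1/R_0$ and $\SW\to S_*/Y(s_*)$. Here $Y$ is a positive Lipschitz function on $[s_*,1]$ with $Y(1)=1/p_1$, and almost everywhere on the part of each segment in $[s_*,1]$,
\begin{equation}\label{eq:Y}
-\frac{\dd Y}{\dd s}=\frac{2\mu}{s^2}\Big(\frac1q-hY\Big),\qquad
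1\le\mu(s)\le\frac{s(a+b)}{s^2+ab},
\end{equation}
for a measurable function $\mu$. On a simple segment, $\mu$ equals its upper bound.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\eta>0$. We claim that $Q_r\ge q_{min}$ on $[0,X-\eta]$ for small $r$. If $s_*\ge1$, this holds because $\lambda>0$ there. If $s_*<1$, then $R_0S>1$ there by Lemma~\ref{lm:phases}. Wherever $Q_r<q_{min}$ only policy $1$ is used, so
\[
r\frac{\dd Q_r}{\dd x}\ge V_r(R_0S_r-1)-rp_1>0
\]
for small $r$. Since $Q_r(0)\to\infty$, the claim follows.

By \eqref{eq:VQ} and \eqref{eq:bounds}, the derivative of $\ln V_r$ lies in $[-p_1/q_{min},1]$ on $[0,X-\eta]$. Beyond $X-\eta$ we have $p_1e^{-\eta-o(1)}\le V_r\le p_1$. So along a further subsequence, $V_r$ converges uniformly to a positive Lipschitz function $V$ with $V(X)=p_1$.

On compact subsets of $[0,x_0)$ we have $Q_r\to\infty$ and $H(Q_r)=p_n-\kappa_nQ_r$ for small $r$. Hence $\dd\ln V/\dd x=\kappa_n$ there, and
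\[
\SW\to(1-\epsilon)V(0)=S_*V(x_0).
\]
This proves (i), where $x_0=X$.

In case (ii), the final size tends to $S(X)=1/R_0$. Let $Y=1/V$ on $[x_0,X]$. On an interval $J$ as in Lemma~\ref{lm:pin}, we have $Q_r=q$ and $H(Q_r)=qh$. So \eqref{eq:VQ} gives $\dd Y/\dd x=-(1/q-hY)$ in the limit. Put $\mu=s/K_1$, so that $\dd s/\dd x=s^2/(2\mu)$. Changing the variable to $s$ yields the equation in \eqref{eq:Y}.

The policies used on $J$ satisfy $(\kappa_i-a)(b-\kappa_i)\ge0$, with equality if the segment is simple. This gives $K_2\le(a+b)K_1-ab$, a relation that is linear in $\phi$ and so passes to the limit, as does the case of equality. With $K_2=s^2$ it is the upper bound on $\mu$. The lower bound is $K_1^2\le K_2$.
\end{proof}

Equation \eqref{eq:Y} can be solved one segment at a time. For $s\in[a,b]$ with $s\ge s_*$,
\begin{equation}\label{eq:solve}
qY(s)=qY(b)e^{-h\xi}+\frac{1-e^{-h\xi}}{h},\qquad \xi=\int_s^b\frac{2\mu(y)}{y^2}\,\dd y ,
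\end{equation}
where the fraction is read as $\xi$ when $h=0$. Integrating the upper bound on $\mu$, which is non-increasing in $a$, gives
\begin{equation}\label{eq:xi}
\xi\le\frac{a+b}{ab}\ln\frac{b(s^2+ab)}{s^2(a+b)}\le\frac b{s^2}-\frac1b .
\end{equation}
For $a=0$ the middle expression is read as its limit, which is the right one. The first inequality is an equality on a simple segment. Thus, if all segments are simple, all equilibria have the same limiting welfare, and it is obtained from $S_*$ by at most $n-1$ applications of \eqref{eq:solve}.

\subsection{Price of Anarchy}
We start with the social optimum. For $s\in[s_*,1]$ define
\[
M(s)=\max_{s\le y\le1}\frac{P(y)}{y^2}.
\]

\begin{lemma}\label{lm:opt}
$\limsup_{r\to0}\OPT_r$ is at most the value of the linear program
\[
\max\ \sum_ip_i\sigma_i\qquad\text{s.t.}\qquad R_0\sum_i\kappa_i^2\sigma_i\le1,\quad \sum_i\sigma_i\le S_*,\quad \sigma\ge0 .
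\]
This value is at most $p_1S_*$. If $s_*<1$, it is also at most $M(s_*)/R_0$.
\end{lemma}
\begin{proof}
For any profile let $\sigma_i=\int_0^\infty re^{-rt}S_i\,\dd t$, so that $\SW=\sum_ip_i\sigma_i$. By compactness it suffices to verify the constraints up to errors that vanish with $r$, uniformly over profiles. By \eqref{eq:A2}, integration by parts and $\lambda\le R_0$,
\[
R_0\sum_i\kappa_i^2\sigma_i-1=\int_0^\infty re^{-rt}\,\frac{\dot\lambda}{\lambda}\,\dd t
=r\int_0^\infty re^{-rt}\ln\frac{\lambda}{\epsilon R_0}\,\dd t\le r\ln\frac1\epsilon .
\]
Next, $K_1\ge\kappa_n$ and $K_2\ge\kappa_nK_1$. So \eqref{eq:x} gives $S\le(1-\epsilon)e^{-\kappa_nx}$ and
\[
\dot x=\lambda\ge\epsilon R_0-x+R_0\kappa_n(1-\epsilon-S)\ge g(x).
\]
Thus $x(t)$ is at least the solution of $\dot x=g(x)$, $x(0)=0$, which tends to $x_0$. So $S(t)$ is bounded by a fixed function that tends to $S_*$, and $\sum_i\sigma_i\le S_*+o(1)$.

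The bound $p_1S_*$ is immediate. Suppose $s_*<1$, let $\sigma$ be feasible, and put $Z=\sum_i\sigma_i$. If $Z\le1/R_0$, the objective is at most $p_1/R_0\le M(s_*)/R_0$. Otherwise $y=(R_0Z)^{-1/2}$ lies in $[s_*,1]$. Under the weights $\sigma_i/Z$ the mean of $\kappa_i^2$ is at most $y^2$, so the mean of $\kappa_i$ is at most $y$. Since $P$ is concave and increasing, the objective is at most $ZP(y)=P(y)/(R_0y^2)$.
\end{proof}

If $s_*\ge1$, Theorem~\ref{thm:limit} and Lemma~\ref{lm:opt} give $\POA(G)=1$. Assume from now on that $s_*<1$. Choose a sequence of equilibria with $r\to0$ along which $\OPT_r/\SW\to\POA(G)$, and let $Y$ be given by Theorem~\ref{thm:limit}. Define
\[
z=\frac1s,\qquad z_*=\frac1{s_*}\le\sqrt{R_0},\qquad \rho(z)=s^2M(s)Y(s)\quad(1\le z\le z_*).
\]
The function $\rho$ is Lipschitz, and
\begin{equation}\label{eq:rho}
\rho(1)=1,\qquad \POA(G)\le\frac{M(s_*)/R_0}{S_*/Y(s_*)}=\rho(z_*).
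\end{equation}

It remains to bound the growth of $\rho$. In the interior of a segment put
\[
\theta=\frac bs\in[1,z],\qquad w=-\frac hs\le\frac as<1 .
\]
The upper bound on $\mu$ in \eqref{eq:Y} is non-increasing in $a$ and non-decreasing in $b$. Since $a\ge\max\{0,ws\}$ and $b\le1$, we get
\begin{equation}\label{eq:mu}
\mu\le z\ \text{ always},\qquad
\mu\le\frac{\theta+w}{1+\theta w}\le\frac{z+w}{1+zw}\ \text{ and }\ \mu w\le1\ \text{ if }w\ge0 .
\end{equation}

\begin{lemma}\label{lm:ode}
There is an $s^\circ\in[s_*,1]$ such that, almost everywhere,
\begin{align}
s>s^\circ:&\qquad w<\tfrac12,\quad \rho=P(s)Y(s),\quad z\frac{\dd\rho}{\dd z}=2\mu\big(1+w(\rho-1)\big)-\frac{\rho}{1-w};\label{eq:upper}\\
s<s^\circ:&\qquad w>\tfrac12,\quad z\frac{\dd\rho}{\dd z}\le\mu-2\rho(1-\mu w).\label{eq:lower}
\end{align}
\end{lemma}
\begin{proof}
The derivative of $P(s)/s^2$ is $q(2w-1)/s^2$, which has the sign of $-2h-s$. Now $h=P(s)/q-s$ is constant on segments, and it does not decrease when $s$ passes upward through a breakpoint, because $P\ge0$ and the slope drops. So $-2h-s$ is strictly decreasing, and $P(s)/s^2$ increases up to some $s^\circ\in[s_*,1]$ and decreases after it. Hence $M(s)=P(s)/s^2$ for $s\ge s^\circ$, and $M$ is constant for $s\le s^\circ$.

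Since $z\,\dd/\dd z=-s\,\dd/\dd s$ and $1/Y=s^2M/\rho$, equation \eqref{eq:Y} reads
\[
z\frac{\dd\ln Y}{\dd z}=2\mu\Big(\frac{sM}{q\rho}+w\Big).
\]
For $s>s^\circ$ we have $sM/q=1-w$ and $z\,\dd\ln P/\dd z=-1/(1-w)$, which gives \eqref{eq:upper}. For $s<s^\circ$ we get $z\,\dd\rho/\dd z=2\mu sM/q-2\rho(1-\mu w)$. By concavity and $P(s)\le Ms^2$,
\[
q\ge\frac{P(s^\circ)-P(s)}{s^\circ-s}\ge M(s^\circ+s)\ge2Ms ,
\]
and \eqref{eq:lower} follows.
\end{proof}

The right sides of \eqref{eq:upper} and \eqref{eq:lower} are affine in $\rho$, with bounded coefficients. Call a $C^1$ function $B$ a {\em supersolution} on an interval if the relevant right side, evaluated at $\rho=B(z)$, is at most $zB'(z)$ almost everywhere. By Gr\"onwall's inequality, if $\rho\le B$ at the left end of the interval, then $\rho\le B$ throughout.

For $z\le2$ we use an induction over segments (the proof is in the appendix).

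\begin{lemma}\label{lm:small}
$\rho(z)\le3-2/z$ for $1\le z\le\min\{2,z_*\}$.
\end{lemma}

\begin{lemma}\label{lm:large}
$\rho(z)\le z$ for $2\le z\le z_*$.
\end{lemma}
\begin{proof}
Lemma~\ref{lm:small} gives $\rho(2)\le2$. We show that $B(z)=z$ is a supersolution for $z\ge2$, that is, that the right side at $\rho=z$ is at most $z$. We use \eqref{eq:mu} in each case.
\begin{enumerate}[label=(\roman*)]
\item $w\le0$. If $1+w(z-1)\le0$, the right side of \eqref{eq:upper} is negative. Otherwise, using $z-1\ge1$ and $1/(1-w)\ge1+w$, it is at most $2z(1+w)-z(1+w)\le z$.
\item $0<w<\frac12$. The identity
\[
(z+w)\big(1+w(z-1)\big)=z(1+zw)-w(1-w)(z-1)
\]
gives $\mu(1+w(z-1))\le z$. So the right side of \eqref{eq:upper} is at most $2z-z=z$.
\item $w>\frac12$. The right side of \eqref{eq:lower} is at most $\mu\le z$.\qedhere
\end{enumerate}
\end{proof}

For lower bounds we use a simple observation. If $R_0\kappa_i^2<1$ and everyone follows policy $i$, or a safer one, then \eqref{eq:A2} gives $X\le\epsilon R_0/(1-R_0\kappa_i^2)$. Therefore, as $\epsilon\to0$ and uniformly in $r$,
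\begin{equation}\label{eq:mandate}
R_0\kappa_i^2<1\quad\Longrightarrow\quad \OPT_r\ge p_i-O(\epsilon)\ \text{ and }\ S_*=1-O(\epsilon).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Pi(R_0)$ be the supremum of $\POA(G)$ over all instances of Model A2 with reproduction number $R_0>1$. Then
\[
\Pi(R_0)=\sqrt{R_0}\qquad\text{for }R_0\ge4,
\]
and $\sqrt{R_0}\le\Pi(R_0)\le3-2/\sqrt{R_0}\le\frac98\sqrt{R_0}$ for $1<R_0<4$. Three policies suffice for the lower bound.
\end{theorem}
\begin{proof}
By \eqref{eq:rho} and Lemmas~\ref{lm:small} and~\ref{lm:large}, $\POA(G)\le\max\{z_*,3-2/z_*\}$. This expression is increasing in $z_*$, and $z_*\le\sqrt{R_0}$. The upper bounds follow, since for $z>1$ we have $3-2/z\le z$ exactly when $z\ge2$, and $3-2/z\le\frac98z$ always.

For the lower bound take a small $\eta>0$ and the policies
\begin{equation}\label{eq:example}
(\kappa_1,p_1)=(1,1),\qquad
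(\kappa_2,p_2)=\Big(\frac{1-\eta}{\sqrt{R_0}},\frac{(1-\eta)^2}{\sqrt{R_0}}\Big),\qquad
(\kappa_3,p_3)=(0,0).
\end{equation}
Here $P(\kappa)=\kappa$, with a single simple segment, and $s_*<1$ for small $\epsilon$. By \eqref{eq:solve} and \eqref{eq:xi}, $Y(s)=1/s^2$. So the welfare of every equilibrium tends to $S_*s_*^2=1/R_0$. By \eqref{eq:mandate}, $\OPT_r\ge p_2-O(\epsilon)$. Letting $\epsilon\to0$ and then $\eta\to0$ gives $\Pi(R_0)\ge\sqrt{R_0}$.
\end{proof}

\paragraph{Remarks:}
\begin{enumerate}[label=(\arabic*)]
\item The theorem is unchanged if $\kappa_n>0$ is required. Replace $(0,0)$ by $(a,a)$ in \eqref{eq:example}, and let $a\to0$ first. Both $S_*$ and the middle expression of \eqref{eq:xi} converge to their values at $a=0$.
\item Some restriction on $R_0$ is needed for the equality. Adding $h>0$ to all payments in \eqref{eq:example} gives the limiting ratio $F(\sqrt{R_0},h)$, with $F$ as in \eqref{eq:F}. We have $F(\theta,0)=\theta$, and the derivative of $\ln F(\theta,h)$ at $h=0$ is $\theta-1-(\theta^2-1)^2/(2\theta^2)$. For $\theta>1$ this is positive when $\theta^3<\theta^2+\theta+1$. Hence $\Pi(R_0)>\sqrt{R_0}$ for $1<R_0\le3.38$.
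\item Without policy $2$, \eqref{eq:example} is the example of the introduction. The limiting equilibrium welfare is still $1/R_0$, and now this is optimal by Lemma~\ref{lm:opt}.
\item Revision improves the worst case, but not every instance. If players must commit in \eqref{eq:example}, then for small $\epsilon$ some of them choose policy $1$, since otherwise $X=O(\epsilon)$ and policy $1$ would be strictly best. So $e^{-X}\ge p_2e^{-\kappa_2X}$, and the welfare is at least $(1-\epsilon)p_2^{1/(1-\kappa_2)}$. For large $R_0$ this is of order $1/\sqrt{R_0}$, against $1/R_0$ with revision.
\end{enumerate}

The loss in \eqref{eq:example} comes from one long segment. When the segments are short, the dependence on $R_0$ disappears. The condition $h\ge0$ below holds automatically if isolation is available, since then $qh\ge P(0)\ge0$.

\begin{theorem}\label{thm:graded}
In Model A2, suppose that every segment with $b>1/\sqrt{R_0}$ has $h\ge0$ and $b\le\Gamma a$, where $\Gamma>1$. Then
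\[
\POA(G)\le\sqrt\Gamma+1/\sqrt\Gamma .
\]
The supremum of $\POA(G)$ over such instances and all $R_0$ is at least $2$, and it is at least $(\ln2-o(1))\sqrt\Gamma$ as $\Gamma\to\infty$.
\end{theorem}
\begin{proof}
Let $C=\sqrt\Gamma+1/\sqrt\Gamma\ge2$. On $[s_*,1]$ we have $w\le0$, and $2\mu\le(a+b)/\sqrt{ab}\le C$ by \eqref{eq:Y}. At $\rho=C$ the right side of \eqref{eq:upper} is at most
\[
C\max\{0,1+w\}-\frac{C}{1-w}\le0 .
\]
So the constant $C$ is a supersolution, and \eqref{eq:rho} gives the upper bound.

For the first lower bound take $\kappa_i=\Gamma^{1-i}$, $p_i=\kappa_i^{1-\eta}$ and $R_0=(1-\eta)/\kappa_n^2$. Let $\epsilon\to0$ and then $\eta\to0$. Then $q\to1$, $h\to0$ and $s_*\to\kappa_n$, so $\mu\ge1$ gives $Y(s_*)\ge2/\kappa_n-1-o(1)$. By \eqref{eq:mandate}, $\POA(G)\ge2-\kappa_n-o(1)$, and $n$ is arbitrary.

For the second take \eqref{eq:example} with $R_0=\Gamma$, and replace $(0,0)$ by $(a,a)$ with $a=1/\Gamma$. In the same limit $s_*^2\to a$. By \eqref{eq:solve}, \eqref{eq:xi} and \eqref{eq:mandate}, the supremum is at least $\sqrt a\,\big(1+\frac{1+a}{a}\ln\frac2{1+a}\big)$.
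\end{proof}

\section{Revisable Policies over a Network}
In this section we assume that isolation is available. We begin with a guarantee that a player can secure against any profile.

\begin{lemma}\label{lm:switch}
Let $\xi^v(t)=\int_t^\infty\lambda_1^v$. Then $V^v(t)\ge p_1^v/(1+\xi^v(t))$ for all $v$ and $t$.
\end{lemma}
\begin{proof}
Omit $v$. By shifting time it suffices to treat $t=0$. Consider the plan with $\psi_1=1/(1+\xi)$ and $\psi_n=1-\psi_1$. Since $\dot\xi=-\lambda_1$, the probability of being susceptible at time $t$ is
\[
\exp\Big(\int_0^t\frac{\dot\xi}{1+\xi}\Big)=\frac{1+\xi(t)}{1+\xi(0)} .
\]
So at every time, the player is susceptible and following policy $1$ with probability $1/(1+\xi(0))$. The utility is therefore at least $p_1/(1+\xi(0))$.
\end{proof}

Holding an unconditional probability constant in this way is a device familiar from online rounding, as in Alaei's magician's problem \cite{Alaei}. Here it needs only one change of policy. The player isolates until a random time $T$ with $\Pr[T>t]=\xi(t)/(1+\xi(0))$, and follows policy $1$ afterwards.

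\subsection{Price of Anarchy with Arbitrary Interaction}
Since $\xi^v(0)\le\Lambda$, Lemma~\ref{lm:switch} shows that every equilibrium has
\[
\SW=(1-\epsilon)\sum_vV^v(0)\ge\frac{1-\epsilon}{1+\Lambda}\sum_vp_1^v .
\]
On the other hand $\OPT_r\le(1-\epsilon)\sum_vp_1^v$. This proves the following.

\begin{theorem}\label{thm:B1}
In Model B1 with isolation available, $\POA_r(G)\le1+\Lambda$ for every $r>0$.
\end{theorem}

\subsection{Price of Anarchy in the Uniform Network Model}
In a uniform network, patient players do not overshoot herd immunity, and this removes the additive $1$.

\begin{theorem}\label{thm:B3}
Fix $\Lambda>1$. The supremum of $\POA(G)$ over the instances of Model B3 with isolation available and with this value of $\Lambda$ is exactly $\Lambda$.
\end{theorem}
\begin{proof}
Let $\lambda=R_0\sum_{u,j}\alpha_u\kappa_jI_j^u$, so that $\lambda_i^v=\alpha_v\kappa_i\lambda$. With $K_1^v$ and $K_2^v$ defined at each node as before,
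\begin{equation}\label{eq:B3}
\dot S^v=-\alpha_vK_1^vS^v\lambda,\qquad
\dot\lambda=\Big(R_0\sum_v\alpha_v^2K_2^vS^v-1\Big)\lambda .
\end{equation}

\noindent{\bf Upper bound.}
Consider an equilibrium with $r$ small, and let $C=(1+\Lambda)/(\kappa_{n-1}\min_v\alpha_v)$. By Lemma~\ref{lm:switch}, $V^v\ge p_1^v/(1+\Lambda)$. So whenever $\lambda>Cr$, we have $rp_i^v-\lambda_i^vV^v<0\le rp_n^v$ for all $v$ and all $i<n$. At such times everyone isolates and $\dot\lambda=-\lambda$. Hence $\lambda\le Cr$ from the time $t_0=\ln(\lambda(0)/(Cr))$ onward, and $rt_0\to0$.

Let $t_1\in[t_0,\infty]$ be the first time from $t_0$ on at which $R_0\sum_v\alpha_v^2S^v\le1-\sqrt r$. After $t_1$ we have $\dot\lambda\le-\sqrt r\,\lambda$, so $\int_{t_1}^\infty\lambda\le C\sqrt r$. For $t_0\le t<t_1$, integrating \eqref{eq:B3} and using $K_2^v\le K_1^v$ gives
\[
\int_{t_0}^t\lambda\le Cr+R_0\sum_v\alpha_v\big(1-S^v(t)\big).
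\]
Multiplying by $\alpha_{max}\le1$,
\[
\alpha_{max}\int_{t_0}^t\lambda\le Cr+\Lambda-R_0\sum_v\alpha_v^2S^v(t)\le\Lambda-1+Cr+\sqrt r .
\]
Thus $\xi^v(t_0)\le\Lambda-1+o(1)$ for all $v$. This also holds if $t_1=t_0$, because $\Lambda>1$. A player can isolate until $t_0$, so Lemma~\ref{lm:switch} gives
\[
V^v(0)\ge e^{-rt_0}V^v(t_0)\ge\frac{p_1^v}{\Lambda+o(1)} .
\]
The error terms do not depend on the equilibrium. Since $\OPT_r\le(1-\epsilon)\sum_vp_1^v$, we obtain $\POA(G)\le\Lambda$.

\medskip\noindent{\bf Lower bound.}
Take any $R_0\ge1$, a number of nodes $m>\Lambda$, and $\alpha_v^2=\Lambda/(mR_0)$ for all $v$. There are two policies, with $\kappa=(1,0)$. The payments are $(1,0)$ at node $1$ and $(\eta,0)$ at the other nodes. Let $\epsilon$ be small enough that $(1-\epsilon)\Lambda>1$.

When all nodes use the same plan, each node obeys the equations of Model A2 with reproduction number $\Lambda$. Scaling the payments at a node does not change its best responses. So an equilibrium of that A2 instance, which exists by Theorem~\ref{thm:exist}, gives an equilibrium of the network when copied to all nodes. As in the proof of Theorem~\ref{thm:main}, its welfare tends to $(1+(m-1)\eta)/\Lambda$.

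The planner can let node $1$ work and isolate the others. Then $\dot\lambda\le-(1-\Lambda/m)\lambda$ by \eqref{eq:B3}, so $\int_0^\infty\lambda=O(\epsilon)$ and $\OPT_r\ge1-O(\epsilon)$. Letting $\epsilon$ and $\eta$ tend to $0$ completes the proof.
\end{proof}

\appendix
\bigskip
\centerline{\LARGE\bf Appendix}
\section{Proofs}
For $\theta\ge1$ and $k\ge0$ let $L=\theta^2-1$ and
\begin{equation}\label{eq:F}
F(\theta,k)=\frac{1+\theta k}{\theta(1+k)}\Big(1+\frac{1-e^{-kL}}{k}\Big),
\end{equation}
with $F(\theta,0)=\theta$ by continuity.

\begin{lemma}\label{lm:F}
$F(\theta,k)\le3-2/\theta$ for $1\le\theta\le2$ and $k\ge0$.
\end{lemma}
\begin{proof}
For $y\ge0$ we have $1-e^{-y}\le y/(1+y/2)$, which is a restatement of $\tanh(y/2)\le y/2$. Hence
\[
\theta F(\theta,k)\le\frac{(1+\theta k)(2\theta^2+kL)}{(1+k)(2+kL)}
=\frac{2\theta^2+(2\theta^3+\theta^2-1)k+\theta Lk^2}{2+(\theta^2+1)k+Lk^2}.
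\]
Multiply the denominator by $3\theta-2$ and subtract the numerator. The result is
\[
2(\theta-1)(2-\theta)+(\theta-1)^3k+2(\theta-1)Lk^2\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of {\bf Lemma~\ref{lm:small}}]
Throughout, $z\le\min\{2,z_*\}$, so that $1\le\theta=bz\le2$. We first treat the range $s\ge s^\circ$, by induction over the segments in decreasing order of $s$. The bound holds at $z=1$. Let $[a,b]$ be a segment with $b>s^\circ$, and assume that $\rho_b=\rho(1/b)\le3-2b$.

\paragraph{Case 1: $s\ge s^\circ$ and $h\ge0$.}
We first check that $qhY\le1$ on every segment. At $s=1$ this holds because $qh<P(1)=1/Y(1)$. Within a segment, $1-qhY$ satisfies a homogeneous linear equation by \eqref{eq:Y}, and so keeps its sign. On passing to the next lower segment, the intercept $qh$ decreases.

Consequently the right side of \eqref{eq:solve} is non-decreasing in $\xi$. By \eqref{eq:xi} we may replace $\xi$ by $b/s^2-1/b=L/b$. Put $k=h/b$. Since $\rho=(s+h)\,qY(s)$ and $\rho_b=(b+h)\,qY(b)$, we get
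\[
\rho(z)\le F(\theta,k)+(\rho_b-1)\,\frac{1+\theta k}{\theta(1+k)}\,e^{-kL}.
\]
The coefficient of $\rho_b-1$ lies in $[0,1/\theta]$, because
\[
\frac{1+\theta k}{1+k}\le1+(\theta-1)k\le e^{kL}.
\]
Lemma~\ref{lm:F} and the induction hypothesis now give
\[
\rho(z)\le3-\frac2\theta+\frac{2-2b}{\theta}=3-\frac2z .
\]

\paragraph{Case 2: $s\ge s^\circ$ and $h<0$.}
Here $0<w<\frac12$ almost everywhere. Let $B(z)=\theta+(2-2b)/\theta$. Then $B(1/b)=3-2b\ge\rho_b$ and $zB'=2\theta-B$. Since $\theta\le3-2/\theta$, we also have
\[
1\le B\le3-\frac2z\le2 .
\]
So it suffices to show that $B$ is a supersolution. By \eqref{eq:mu}, the right side of \eqref{eq:upper} at $\rho=B$, minus $zB'$, is at most
\[
\frac{2(\theta+w)\big(1+w(B-1)\big)}{1+\theta w}-\frac{B}{1-w}-2\theta+B
=2w\,\frac{1-\theta^2+(\theta+w)(B-1)}{1+\theta w}-\frac{wB}{1-w}.
\]
Since $0\le B-1\le1$, we have $(\theta-1)(B-1)\le\theta^2-1$. So the numerator $1-\theta^2+(\theta+w)(B-1)$ is at most $(1+w)(B-1)\le(1+\theta w)(B-1)$. The whole expression is therefore at most
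\[
2w(B-1)-wB=w(B-2)\le0 .
\]
This completes the induction.

\paragraph{Case 3: $s<s^\circ$.}
The bound holds at $z=1/s^\circ$ by the above. Let $B(z)=3-2/z$, so that $B\ge1$ and $zB'=2/z\ge1$. By \eqref{eq:mu} and $z\le2$, we have $\mu w\le1$ and $\mu\le(2+w)/(1+2w)$. Hence the right side of \eqref{eq:lower} at $\rho=B$ is at most
\[
\mu-2(1-\mu w)=\mu(1+2w)-2\le w\le1 .
\]
So $B$ is a supersolution, and $\rho(z)\le3-2/z$ in this range as well.
\end{proof}

\end{document}
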